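\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Temporal Consistency Forces Bias:\\
Sharp Horizons for Finite-Precision World Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobrin and Chmiel~\cite{dc} argued that a World Model which stores physical variables at precision $\mu$ and executes the true law stays consistent for about $1/\mu$ steps on non-chaotic systems, and that a coherent representation bias $\kappa$ shortens this horizon by the factor $\kappa/\mu$.
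We determine, up to constant factors, the longest horizon that any model with precision $\mu$ and bias $\kappa$ can reach on a nonresonant integrable system.
For a nondegenerate Hamiltonian with $d$ degrees of freedom it is
\[
\min\bigl\{\kappa\mu^{-2},\ \mu^{-2+2/(d+2)}\bigr\}
\qquad\text{or}\qquad
\min\bigl\{\kappa\mu^{-2},\ \mu^{-2+2/(d+3)}\bigr\},
\]
according to whether transitions are deterministic or may be random.
Three consequences follow:
(1)~the order $1/\mu$ is optimal among models that identify the state to machine precision;
(2)~a well-chosen bias \emph{lengthens} the horizon by the factor $\kappa/\mu$, and that much bias is necessary; and
(3)~the gain stops at a Diophantine ceiling, which is polynomially higher for stochastic models even though the world is deterministic.
The impossibility results allow arbitrary encoders, readouts and number formats.
The matching models run on the ordinary fixed-point grid with the identity readout.
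\end{abstract}

\section{Introduction}

The state of a World Model has two jobs. It records where the world is now, and it carries everything the model will use to predict where the world goes later. With real numbers, the true state does both. With finitely many bits, the two jobs compete for storage. This paper finds the exact terms of that competition for integrable dynamics.

\paragraph{The symbolic strategy.}
The Physics-Grounded Symbolic Architecture (PGSA) of Dobrin and Chmiel~\cite{dc} stores the physical variables and applies the governing law, with an error of at most $\mu$ per step. For a $1$-Lipschitz law they obtain the horizon $\delta/\mu$ at tolerance $\delta$. They assign this horizon to all their non-chaotic examples, including an oscillator, a billiard, an orbit and a laminar flow.

\paragraph{The biased strategy.}
A model may instead store a distorted image of the state, with bias $\kappa\gg\mu$. Assuming that successive biases do not cancel, the same authors obtain the horizon $\delta/\kappa$. Their ordering theorem therefore favours the symbolic model by the factor $\kappa/\mu$. This leaves open whether $1/\mu$ can be beaten at the same precision, and whether the best model is the least biased one.

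\paragraph{Why bias can help.}
Take the shear $W(\omega,\theta)=(\omega,\theta+\omega)$ modulo $1$, with a uniform initial state. Store it in two words of $3b$ bits, so that $\mu=2^{-3b}$. Rounding $\omega$ makes the phase drift by about $\mu$ per step.

The same words can be used differently. Put $Q=2^{2b}$ and represent the state by $(p/q,j/q)$, where $0\le p,j<q\le Q$. Write $\lfloor Qp/q\rfloor$ and $\lfloor Qj/q\rfloor$ in the leading $2b$ bits of the two words, and write $q-1$ in the $2b$ bits left over. The words determine $(p,j,q)$, so the update $j\mapsto j+p \bmod q$ can be executed exactly. Read as ordinary numbers, they lie within $1/Q$ of $(p/q,j/q)$.

Dirichlet's theorem gives a fraction $p/q$ within $1/(qQ)$ of $\omega$. For any $\eta\in(0,1)$, a union bound shows that $q\ge\eta Q$ except with probability $2\eta$. Choosing $j/q$ nearest to $\theta$, the error after $t$ steps is then at most
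\[
\eta^{-1}\bigl(2\mu^{2/3}+t\mu^{4/3}\bigr).
\]
A third of the digits no longer describe the state, and the horizon has grown from $\mu^{-1}$ to $\mu^{-4/3}$. With $54$-bit words, $\delta=0.01$ and $90\%$ of initial states, it grows from about $4\times10^{14}$ steps to more than $2\times10^{18}$.

\paragraph{This paper.}
We show that both exponents in this example are optimal for deterministic models, and we solve the general problem. Our contributions are:

\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \textbf{The exact horizon.} We find the optimal horizon as a function of precision and bias, with no logarithmic loss (Theorem~\ref{thm:law}).
\item \textbf{A bias floor caused by consistency.} When the frequencies depend on the state, a model that lasts much longer than $1/\mu$ cannot identify the state to precision $\mu$, with any decoder (Theorem~\ref{thm:floor}).
\item \textbf{A ceiling for every architecture.} With $k$ angles and $r$ free frequency parameters, a horizon $T$ requires order $T^{r+k/(k+1)}$ states deterministically and $T^{r+k/(k+2)}$ with randomness (Theorem~\ref{thm:ceiling}). Counting distinguishable orbits gives only $T^r$.
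\item \textbf{A matching construction.} One architecture attains all these bounds, and each of its steps is within $\kappa$ of the physical law (Theorem~\ref{thm:build}).
\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:arch} describes the architecture. All proofs are in Appendix~\ref{app:proofs}.

\section{The Finite-Precision Consistency Problem}\label{sec:problem}

\paragraph{Setup.}
The phase space $X$ is $\R^n$, with some coordinates possibly taken modulo $1$. We write $|\cdot|$ for the maximum norm and the distance it induces on $X$. On $\T^k=\R^k/\Z^k$ we write $\|\cdot\|$ for the distance to zero. The world has a Lipschitz transition $W\colon X\to X$, a compact invariant set $Z$, and a random initial state $z_0\in Z$. Its trajectory is $z_t=W^t(z_0)$.

A \emph{World Model} consists of a set $S$ of $N<\infty$ states, a measurable encoder $h\colon Z\to S$, a time-invariant Markov kernel on $S$, and a readout $g\colon S\to X$. It starts at $s_0=h(z_0)$ and runs with no further observations. It is \emph{deterministic} if the kernel is a map. Any counter, random seed or context window carried between steps is part of the state.

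Fix a tolerance $\delta>0$ and a confidence $\gamma\in(0,1)$, and put $\epsilon_t=|g(s_t)-z_t|$. The model is \emph{$T$-consistent} if the event
\[
E=\{\epsilon_t\le\delta\ \text{ for all }0\le t\le T\}
\]
has probability at least $\gamma$.

\paragraph{Precision and bias.}
Let $1/\mu$ be an integer. A model has \emph{precision $\mu$} if its states are points of the grid $\mu\Z^n$ within distance $1$ of $Z$ and $g$ is the identity. Such a model has $O(\mu^{-n})$ states. It has \emph{bias at most $\kappa$} if
\[
|h(z)-z|\le\kappa\quad\text{for all }z\in Z,
\qquad
|s'-W(s)|\le\kappa\quad\text{for every possible step }s\to s'.
\]
The accuracy asked of a PGSA corresponds to $\kappa=O(\mu)$. Let $T^*(\mu,\kappa)$ be the supremum of those $T$ for which some model of precision $\mu$ and bias at most $\kappa$ is $T$-consistent. It has a deterministic version and a stochastic version.

\paragraph{Integrable worlds.}
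Let $k\ge1$, $0\le r\le k$ and $m=n-k-r\ge0$. The world is \emph{integrable of type $(n,k,r)$} if there are a compact set $U\subset\R^r$, a bi-Lipschitz bijection $\Phi\colon U\times[0,1]^m\times\T^k\to Z$, and a bi-Lipschitz embedding $\omega\colon U\to\T^k$ with
\[
W\bigl(\Phi(u,v,\theta)\bigr)=\Phi\bigl(u,v,\theta+\omega(u)\bigr).
\]
We also require the coordinates $(u_0,v_0,\theta_0)$ of $z_0$ to have a bounded density. Thus there are $k$ angles, $r$ conserved quantities that set the frequencies, and $m$ conserved quantities that do not affect them. When $r=0$, the set $U$ is a point.

Let $L\ge1$ bound the Lipschitz constants of $W$, $\Phi^{\pm1}$ and $\omega^{\pm1}$. We assume $\delta\le1/(200L)$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the world, $\delta$ and $\gamma$.

\paragraph{Nonresonance.}
For $0<a\le1\le Q$, call $\omega\in\T^k$ \emph{$(a,Q)$-good} if
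\[
\|q\omega\|\ge aQ^{-1/k}\qquad\text{for all integers }1\le q\le Q.
\]
The world is \emph{nonresonant} if for each $\eta>0$ there is an $a$ such that, for each $Q\ge1$, the frequency $\omega(u_0)$ is $(a,Q)$-good with probability at least $1-\eta$. The exceptional set may change with $Q$. The usual nondegeneracy conditions of mechanics imply this property.

\begin{proposition}[Nonresonant Worlds]\label{prop:nonres}
An integrable world is nonresonant in each of these cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item $r=k$;
\item $r=0$ and $\omega$ is badly approximable, meaning $\inf_{q\ge1}q^{1/k}\|q\omega\|>0$;
\item $r\ge1$ and $\omega$ is the reduction modulo $1$ of a real-analytic map, defined on a connected open neighbourhood of $U$, whose image lies in no affine hyperplane of $\R^k$.
\end{enumerate}
\end{proposition}

\section{The Periodic-Orbit Architecture}\label{sec:arch}

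The opening example replaces each orbit by a nearby periodic orbit. The general architecture does this with three components.

\begin{definition}[Loop Bank]\label{def:bank}
For each $u$ in a finite subset of $U$ and each cube $V$ in a subdivision of $[0,1]^m$, fix loops indexed by $e$, with lengths $q_e$ and probabilities $p_e$. The nodes are the tuples $(u,V,e,j)$ with $0\le j<q_e$. A step increases $j$ by one, except that the last node of a loop moves to $(u,V,e',0)$ with probability $p_{e'}$.
\end{definition}

\begin{definition}[Labels]\label{def:label}
Given a closed walk $w_0,\dots,w_K=w_0$ in $V$, the node $(u,V,e,j)$ has the label
\[
\Phi\bigl(u,\ w_{\lfloor jK/q_e\rfloor},\ j\omega(u)\bigr)\in Z.
\]
The \emph{slip} of loop $e$ is a chosen representative $\xi_e\in\R^k$ of $q_e\omega(u)$. It is the phase discarded when the loop ends.
\end{definition}

\begin{definition}[Storage Map]
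A storage map assigns distinct grid points to the nodes, each close to the label of its node. These grid points serve as states.
\end{definition}

Loops of length about $Q$ can be chosen with slips of size about $Q^{-1/k}$. A deterministic model repeats one loop, so after $T$ steps its slips add up to $(T/Q)Q^{-1/k}$. A stochastic model mixes loops whose slips average to zero, which reduces the total to $(T/Q)^{1/2}Q^{-1/k}$. Keeping the total small takes $Q$ of order $T^\alpha$, where from now on
\[
\alpha=
\begin{cases}
k/(k+1)&\text{for deterministic models},\\
k/(k+2)&\text{for stochastic models}.
\end{cases}
\]
The walk in $V$ spreads the labels across the remaining coordinates, so that no part of the grid is overcrowded.

\section{Main Results}

Throughout this section the world is integrable of type $(n,k,r)$ and nonresonant.

\begin{theorem}[Bias--Horizon Law]\label{thm:law}
There is a constant $C_0$ such that, for $C_0\mu\le\kappa\le1$,
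\[
T^*(\mu,\kappa)\ \asymp\
\min\left\{\frac1\mu\Bigl(\frac\kappa\mu\Bigr)^{(n-r)/r},\ \ \mu^{-n/(r+\alpha)}\right\}.
\]
The first term is omitted when $r=0$.
\end{theorem}

For $r\ge1$ and $\kappa=C_0\mu$, the horizon has order $1/\mu$ in every dimension. So the order proposed in~\cite{dc} is attainable, and it is the best possible for models accurate to machine precision. Attainability needs a new argument here. Neighbouring orbits separate linearly when $r\ge1$, so $W$ is not $1$-Lipschitz.

For a nondegenerate Hamiltonian system, $(n,k,r)=(2d,d,d)$. The theorem gives the formulas in the abstract, and in particular
\[
\frac{T^*(\mu,\kappa)}{T^*(\mu,C_0\mu)}\ \asymp\ \frac\kappa\mu
\qquad\text{for }C_0\mu\le\kappa\le\mu^{2/(d+2)}.
\]
This is the ratio in the ordering theorem of~\cite{dc}, with the biased model now in the numerator. There is no conflict with that conditional theorem, because our models violate its bias-coherence assumption. Their storage errors never accumulate.

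\subsection{From Temporal Consistency to Bias}\label{sec:bridge}

The impossibility results concern an arbitrary model with $N$ states. Fix an integer $T\ge2$, and put $H=\lfloor T/2\rfloor$ and $\beta=\gamma/8$. For each state $s$, choose a point of $Z$ nearest to $g(s)$ and let $\psi(s)\in\T^k$ be its angle. On the event $E$, the angle $\psi(s_t)$ is within $2L\delta\le1/100$ of the true angle. Hence, with $\omega=\omega(u_0)$,
\begin{equation}\label{eq:phase}
\|\psi(s_t)-\psi(s_{t'})-(t-t')\omega\|\le\tfrac1{50}
\qquad(0\le t,t'\le T).
\end{equation}

Say that $s$ \emph{carries} $u$ if the chain started at $s$ satisfies
\[
\|\psi(s_t)-\psi(s)-t\omega(u)\|\le\tfrac1{50}\qquad\text{for all }0\le t\le H
\]
with probability at least $\beta$. Let $U_s$ be the set of parameters that $s$ carries.

\begin{lemma}[Frequency Memory]\label{lem:memory}
\textup{(a)} Each $U_s$ is covered by at most $1/\beta$ balls of radius $L/H$.
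\textup{(b)} If $\sigma$ is the first time at which $s_t$ does not carry $u_0$, then $\Pr(E,\ \sigma\le H\mid z_0)\le\beta$.
\end{lemma}

A consistent model must therefore keep the frequency to accuracy about $1/T$ in its state. The bits used for this are unavailable for the other $n-r$ coordinates.

\begin{theorem}[Bias Floor]\label{thm:floor}
For every $T$-consistent model with $N$ states and every decoder $f\colon S\to X$,
\[
\Pr\Bigl(|f(h(z_0))-z_0|\ \ge\ c\,(T^r/N)^{1/(n-r)}\Bigr)\ \ge\ \gamma/2.
\]
\end{theorem}

For type $(2d,d,d)$ at precision $\mu$, the root-mean-square identification error is thus at least $c\mu^2T$. The floor in~\cite{dc} concerns linear readouts of the optimum of one training objective. This floor holds for all decoders and follows from consistency alone.

\subsection{The Cost of Keeping Time}

Remembering the frequency is not sufficient. The model must also advance the phase at that frequency, and it cannot tell two visits to the same state apart. Each return discards some phase. The next lemma shows that no transition rule manages these losses better than the loops of Section~\ref{sec:arch}.

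\begin{lemma}[Return Times]\label{lem:return}
Let $\omega$ be $(a,Q)$-good and let $S'\subset S$ have at most $Q/8$ states. Suppose that the chain, started from a fixed state, has probability at least $\beta$ of both satisfying~\eqref{eq:phase} and staying in $S'$ for $0\le t\le H$. Then $H\le C_aQ^{1/\alpha}$, where $C_a$ depends only on $a$, $k$ and $\beta$.
\end{lemma}

By Lemma~\ref{lem:memory}, a state can be shared among only boundedly many well-separated frequencies. The two costs therefore multiply.

\begin{theorem}[Temporal Ceiling]\label{thm:ceiling}
Every $T$-consistent model has $N\ge c\,T^{r+\alpha}$ states.
\end{theorem}

The floor and the ceiling are the only obstructions.

\begin{theorem}[Matching Construction]\label{thm:build}
There are constants $c_0,C_0$ with the following property. If $C_0\mu\le\kappa\le1$ and the integer $T\ge1$ satisfies
\begin{equation}\label{eq:budget}
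T^r\max\bigl\{\kappa^{-(n-r)},\ T^\alpha\bigr\}\ \le\ c_0\,\mu^{-n},
\end{equation}
then some model of precision $\mu$ and bias at most $\kappa$ is $T$-consistent. For $\alpha=k/(k+1)$ the model is deterministic.
\end{theorem}

\section{The Formal Comparison}

Table~\ref{tab:law} evaluates Theorem~\ref{thm:law} on standard systems of the kinds considered in~\cite{dc}. Each is sampled at a fixed time step and restricted to a compact region where the coordinates of Section~\ref{sec:problem} are regular.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
System & $(n,k,r)$ & Bias limit & Deterministic & Stochastic\\
 & & & ceiling & ceiling\\
\midrule
Harmonic oscillator & $(2,1,0)$ & none & $\mu^{-4}$ & $\mu^{-6}$\\
Pendulum, laminar shear & $(2,1,1)$ & $\kappa\mu^{-2}$ & $\mu^{-4/3}$ & $\mu^{-3/2}$\\
Unfolded square billiard, unit speed & $(3,2,1)$ & $\kappa^2\mu^{-3}$ & $\mu^{-9/5}$ & $\mu^{-2}$\\
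Planar Kepler orbits & $(4,1,1)$ & $\kappa^3\mu^{-4}$ & $\mu^{-8/3}$ & $\mu^{-3}$\\
Nondegenerate Hamiltonian & $(2d,d,d)$ & $\kappa\mu^{-2}$ & $\mu^{-2+2/(d+2)}$ & $\mu^{-2+2/(d+3)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Optimal horizons.} Up to constants, the horizon is the smaller of the bias limit and the relevant ceiling. The oscillator is assumed to have a badly approximable rotation number. The billiard uses Proposition~\ref{prop:nonres}(iii), since its frequencies lie on a circular arc.}
\label{tab:law}
\end{table}

Non-chaotic systems thus have no common optimal horizon. The exponent depends on the number of angles, the number of free frequencies, and the spare coordinates available for storage. In every row the stochastic ceiling exceeds the deterministic one by a power of $1/\mu$.

The last row also covers the regular motion of nearly integrable systems. For sufficiently small smooth perturbations of a nondegenerate analytic integrable Hamiltonian, P\"oschel~\cite{poschel} conjugates the flow on a positive-measure family of tori to $(u,\theta)\mapsto(u,\theta+tu)$ by a smooth change of coordinates. We allow $U$ to be a Cantor set, so the theorem applies to initial states drawn from a small compact part of this family.

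\section{The Chaotic Case}

The quantity $\kappa\mu^{-2}$ also governs the simplest area-preserving chaotic maps.

\begin{proposition}[Hyperbolic Horizon]\label{prop:chaos}
Let $W$ be an automorphism of $Z=\T^2$ whose eigenvalues have moduli $e^{\pm\lambda}$, with $\lambda>0$. Let $z_0$ be uniform and let $\delta$ be sufficiently small. For $C\mu\le\kappa\le1$, both the deterministic and the stochastic horizon satisfy
\[
T^*(\mu,\kappa)=\lambda^{-1}\ln(\kappa\mu^{-2})+O(1).
\]
\end{proposition}

At $\kappa\asymp\mu$ this is the Lyapunov horizon, which~\cite{dc} regards as a limit on all architectures. When $\mu$ measures storage, a biased model can double its leading term on these maps, and no model can do more.

\section{Related Work}

\textbf{World Model horizons.}
Klindt, LeCun and Balestriero~\cite{klb} characterize when LeJEPA recovers latent variables linearly. Dobrin and Chmiel~\cite{dc} connect identifiability with rollout length, and our question comes from their comparison of $\kappa$ with $\mu$. Wang~\cite{wang} bounds horizons by propagating a given model defect through expanding, neutral and contracting directions. We optimize over all models with a given amount of storage.

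\textbf{Orbit counting and precision allocation.}
Slow entropy~\cite{kt} and polynomial entropy~\cite{marco} count distinguishable orbit segments. For action-angle systems the count has exponent $r$. Delimpaltadakis and Gleizer~\cite{dg} bound the size of finite abstractions by applying rate-distortion theory to trajectories.

Closest to our bias limit is the work of Kim. It optimizes the shape of an initial uncertainty region of fixed volume~\cite{kim1}, and shows that specifying a shear orbit for $T$ steps costs $\log_2T+O(1)$ bits~\cite{kim2}. The idea of moving precision into sensitive directions is present there. Theorem~\ref{thm:floor} and Proposition~\ref{prop:chaos} use volume arguments of the same kind.

These counts measure the cost of naming a trajectory. Theorems~\ref{thm:ceiling} and~\ref{thm:build} give the strictly larger cost of generating it step by step. For the shear, this is $\frac32\log_2T+O(1)$ bits deterministically and $\frac43\log_2T+O(1)$ bits with randomness.

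\textbf{Roundoff in Hamiltonian simulation.}
Brouwer's law~\cite{brouwer,hmr} treats rounding errors as independent and predicts phase errors of order $\mu t^{3/2}$, which corresponds to a horizon of order $\mu^{-2/3}$. Earn and Tremaine~\cite{et} replace a Hamiltonian map by a nearby lattice map that can be iterated exactly. Our opening example follows that principle, but lets the lattice depend on the orbit and stores its denominator in the state.

\textbf{Diophantine approximation and stochastic matrices.}
The smallest denominator of a rational point within $1/T$ of a typical point of $\T^k$ has order $T^{k/(k+1)}$. Chen and Haynes~\cite{ch} and Marklof~\cite{marklof} determine its distribution. This is the source of our deterministic exponent. Our Lemma~\ref{lem:dense} is a classical transference principle~\cite{cassels}, and Proposition~\ref{prop:nonres}(iii) rests on Kleinbock and Margulis~\cite{km}. For a single frequency, mixing cycles of different lengths is familiar from Karpelevich's description of the eigenvalues of stochastic matrices~\cite{karp}. Choosing the mixture to cancel the mean error is the principle of stochastic rounding, applied here once per loop.

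\section{Limitations}

\textbf{Precision refers to storage.}
The encoder sees the exact initial state, and temporary workspace within a step is not counted. If the initial state is rounded to the grid before it is encoded, the extra frequency digits are already lost. The impossibility results use the bounded density of $z_0$, so they do not apply to a world that starts exactly on the grid.

\textbf{Confidence and tolerance are fixed.}
The construction succeeds with any prescribed probability below $1$. It makes no long-horizon promise for the excluded near-resonant frequencies. We do not determine the dependence on $\gamma$ and $\delta$, and the general constants may be large.

\textbf{The general model is a table.}
The shear model needs only integer arithmetic, but the storage map in Theorem~\ref{thm:build} comes from a greedy assignment. We do not show that it is efficiently computable, or that any training objective finds it. In particular, we make no claim that the bias of a Gaussian-prior encoder is useful.

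\section{Conclusion}

On nonresonant integrable worlds with state-dependent frequencies, the horizon $1/\mu$ is the limit for models that identify the state to machine precision. Other models with the same storage last polynomially longer, and they must give up identification accuracy to do so. Theorem~\ref{thm:law} gives the rate of this exchange and the point at which it ends, for deterministic and stochastic transitions.

\appendix

\section{Full Proofs}\label{app:proofs}

We use Minkowski's second theorem in the following form: the successive minima of a covolume-one lattice in $\R^{k+1}$, in the maximum norm, have product at most $1$~\cite{cassels}. So if the lattice has no nonzero vector shorter than $a$, it has $k+1$ independent vectors of length at most $a^{-k}$.

\subsection*{Two auxiliary lemmas}

\begin{lemma}\label{lem:lift}
Let $x_1,\dots,x_J\in[-\frac12,\frac12]^k$ have partial sums $\Sigma_j$ with $\|\Sigma_j\|\le b\le\frac1{10}$ for all $j\le J$. Then $|\Sigma_j|\le b$ for all $j\le J$. In particular, if $\|jx\|\le b$ for $1\le j\le J$, then $\|x\|\le b/J$.
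\end{lemma}

\begin{proof}
We have $|x_j|=\|x_j\|\le2b$. If $|\Sigma_{j-1}|\le b$, then $|\Sigma_j|\le3b<\frac12$, so $|\Sigma_j|=\|\Sigma_j\|\le b$. For the last claim, take every $x_j$ to be the same shortest representative of $x$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\omega$ be $(a,Q)$-good and put $B=(k+1)a^{-k}$. For every $x\in\R^k$, every open interval of length $2BQ$ contains an integer $q$ such that $q\omega$ has a representative within $BQ^{-1/k}$ of $x$.
\end{lemma}

\begin{proof}
Lift $\omega$ to $\R^k$ and consider the covolume-one lattice
\[
\bigl\{(q/Q,\ Q^{1/k}(q\omega-p)):q\in\Z,\ p\in\Z^k\bigr\}.
\]
A nonzero vector has length at least $1$ if $q=0$ or $|q|>Q$, and at least $a$ otherwise. Hence there are $k+1$ independent vectors of length at most $a^{-k}$. Rounding coefficients with respect to them shows that every point is within $B/2$ of the lattice. Apply this to $(t/Q,Q^{1/k}x)$, where $t$ is the midpoint of the interval.
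\end{proof}

\subsection*{Proof of Proposition~\ref{prop:nonres} (Nonresonant Worlds)}

(i) Since $\omega^{-1}$ is Lipschitz, $\omega(u_0)$ has a bounded density on $\T^k$. For each $q\ge1$, the set $\{x:\|qx\|<aQ^{-1/k}\}$ has measure at most $(2a)^k/Q$. Summing over $q\le Q$ bounds the failure probability by $Ca^k$.

(ii) For some $a\in(0,1]$ and all $1\le q\le Q$, we have $\|q\omega\|\ge aq^{-1/k}\ge aQ^{-1/k}$.

(iii) Regard $\omega$ as taking values in $\R^k$. For $R\ge1$ put
\[
\Lambda_R(u)=\bigl\{(R(j_0+j\cdot\omega(u)),\ R^{-1/k}j):j_0\in\Z,\ j\in\Z^k\bigr\}.
\]
We use~\cite[Proposition~2.3]{km} with equal weights. It states that if the partial derivatives of $\omega$ up to order $l$ span $\R^k$ at a point, then there is a ball around that point on which the following holds. For all $R\ge1$ and all sufficiently small $\varepsilon$, the set of $u$ for which $\Lambda_R(u)$ has a nonzero vector shorter than $\varepsilon$ has measure at most $C\varepsilon^{1/(rl)}$, uniformly in $R$.

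Analyticity and the hyperplane assumption give the spanning condition at every point. Cover $U$ by finitely many such balls, and choose $\varepsilon<1$ so that the exceptional probability is at most $\eta$ for each $R$.

For nonexceptional $u$, the lattice $\Lambda_R(u)$ has $k+1$ independent vectors of length at most $\varepsilon^{-k}$. Given $q\ge1$ and $p\in\Z^k$, the nonzero vector
\[
y=\bigl(q/R,\ R^{1/k}(p-q\omega(u))\bigr)
\]
has an integer inner product $qj_0+p\cdot j$ with each of them. One of these integers is nonzero, so $|y|\ge b:=\varepsilon^k/(k+1)$. Take $R=2Q/b$. For $q\le Q$ the first coordinate of $y$ is at most $b/2$. Therefore
\[
\|q\omega(u)\|\ge bR^{-1/k}=b(b/2)^{1/k}Q^{-1/k},
\]
as required. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:memory} (Frequency Memory)}

(a) Suppose one path from $s$ satisfies the inequalities that define carrying for both $u$ and $u'$. Then $\|t(\omega(u)-\omega(u'))\|\le1/25$ for $t\le H$, and Lemma~\ref{lem:lift} gives $|u-u'|\le L/H$. So parameters more than $L/H$ apart define disjoint events. A subset of $U_s$ with this separation has at most $1/\beta$ elements, and a maximal such subset supplies the centres of the balls.

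(b) Condition on $z_0$, so that $\sigma$ is a stopping time for the chain. On $E\cap\{\sigma\le H\}$ we have $\sigma+H\le T$. By~\eqref{eq:phase}, the next $H$ steps then satisfy the inequalities that define carrying $u_0$. Since $s_\sigma$ does not carry $u_0$, the strong Markov property bounds the probability of this by $\beta$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:floor} (Bias Floor)}

Lemma~\ref{lem:memory}(b) gives $\Pr(u_0\in U_{s_0})\ge\gamma-\beta$. Fix a state $s$ and $x>0$, and consider the event
\[
\{u_0\in U_s,\ |f(s)-z_0|<x\}.
\]
By Lemma~\ref{lem:memory}(a), it confines $u_0$ to a set of measure at most $CT^{-r}$. It also confines $(v_0,\theta_0)$ to a set of diameter at most $2Lx$. The density is bounded, so its probability is at most $CT^{-r}x^{n-r}$. Summing over $s$,
\[
\Pr\bigl(u_0\in U_{s_0},\ |f(s_0)-z_0|<x\bigr)\le CNT^{-r}x^{n-r}.
\]
Choose $x=c(T^r/N)^{1/(n-r)}$ so that the right side equals $\beta$. The decoding error is then at least $x$ with probability at least $\gamma-2\beta\ge\gamma/2$. \hfill$\square$

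\subsection*{Proof of Lemma~\ref{lem:return} (Return Times)}

Since $1/\alpha>1$, we may assume $H\ge Q$. Put $\Delta=aQ^{-1/k}$.

\textbf{Deterministic models.}
By the pigeonhole principle, $s_t=s_{t+q}$ for some $q\ge1$ with $t+q\le Q/8$. The path is periodic from time $t$ on. So~\eqref{eq:phase} gives $\|jq\omega\|\le1/50$ for $j\le\lfloor H/Q\rfloor$. By goodness and Lemma~\ref{lem:lift},
\[
\Delta\le\|q\omega\|\le\frac1{50\lfloor H/Q\rfloor}\le\frac QH .
\]
Hence $H\le a^{-1}Q^{1+1/k}$.

\textbf{Stochastic models: a state with many returns.}
Put $J=\lceil2H/Q\rceil$, so that $J\le3H/Q$. Let $F_t$ be the event that the chain returns to $s_t$ at least $J$ times after time $t$, and that the first $J$ return intervals $\tau_1,\dots,\tau_J$ satisfy
\[
\#\{j:\tau_j\le Q\}\ge J/2,
\qquad
\|(\tau_1+\dots+\tau_j)\omega\|\le\tfrac1{50}\quad(1\le j\le J).
\]
Consider a path in the event assumed in the lemma. From the times $0,\dots,H$, discard the last $J$ visits to each state. At most $JQ/8\le3H/8$ times are discarded.

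For any remaining time $t$, the next $J$ returns occur by time $H$. At most $H/Q\le J/2$ of their intervals can exceed $Q$, and~\eqref{eq:phase} gives the condition on partial sums. So $F_t$ holds, and
\[
\sum_{t=0}^H\Pr(F_t)\ge\beta(H+1)/2 .
\]
By the Markov property, there is a state $s$ from which $F_0$ has probability at least $b:=\beta/2$.

\textbf{Stochastic models: the discarded phases.}
Let $\tau_1,\dots,\tau_J$ be independent copies of the first return time to $s$, which may be infinite. Let $\xi_j\in[-\frac12,\frac12)^k$ represent $\tau_j\omega$, with $\xi_j=0$ if $\tau_j=\infty$. By the strong Markov property, each sequence of finite values has the same probability for these copies as for the actual return intervals.

Goodness and Lemma~\ref{lem:lift} now give an event of probability at least $b$ with two properties. At least $J/2$ of the $\xi_j$ have $|\xi_j|\ge\Delta$, and all partial sums lie in $[-1,1]^k$. The first property implies $\E|\xi_1|^2\ge b\Delta^2/2$. So some fixed coordinate $Y_j$ of $\xi_j$ satisfies
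\begin{equation}\label{eq:moment}
\E Y_1^2\ge b\Delta^2/(2k).
\end{equation}

Let $\Sigma_j=Y_1+\dots+Y_j$. Let $\nu$ be the first $j$ with $|\Sigma_j|>1$, or $J$ if there is none. Then $|\Sigma_\nu|\le2$, and the second property gives $\E\nu\ge bJ$. Wald's first identity yields $|\E Y_1|\le2/(bJ)$. His second identity yields
\[
\operatorname{Var}(Y_1)\,\E\nu=\E(\Sigma_\nu-\nu\,\E Y_1)^2\le(2+2/b)^2\le16/b^2 .
\]
Thus $\E Y_1^2\le20/(b^3J)$. Comparison with~\eqref{eq:moment} gives $J\le40k\,b^{-4}\Delta^{-2}$, and so
\[
H\le JQ/2\le20k\,b^{-4}a^{-2}Q^{1+2/k}.
\]
This is the stochastic bound. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:ceiling} (Temporal Ceiling)}

Choose $a$ from nonresonance with $\eta=\beta$. Put $Q=(H/(2C_a))^\alpha$, so that the conclusion of Lemma~\ref{lem:return} is false. If $Q<1$, then $T$ is bounded by a constant and there is nothing to prove.

Let $M(u)$ be the number of states that carry $u$. Fix an initial state for which $\omega(u_0)$ is $(a,Q)$-good and $M(u_0)\le Q/8$. Lemma~\ref{lem:return}, applied to the set of states that carry $u_0$, gives $\Pr(E,\ \sigma>H\mid z_0)<\beta$. With Lemma~\ref{lem:memory}(b), this gives $\Pr(E\mid z_0)\le2\beta$.

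The frequency fails to be good with probability at most $\beta$. Therefore
\[
\gamma\le\Pr(E)\le3\beta+\Pr\bigl(M(u_0)>Q/8\bigr),
\]
and the last probability is at least $\gamma/2$. By Lemma~\ref{lem:memory}(a),
\[
\frac{\gamma Q}{16}\le\E M(u_0)=\sum_{s\in S}\Pr(u_0\in U_s)\le CNT^{-r}.
\]
Since $Q\asymp T^\alpha$, the theorem follows. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:build} (Matching Construction)}

\textbf{Constants and scales.}
Put $\eta=(1-\gamma)/3$, choose $a$ from nonresonance, and set
\[
B=(k+1)a^{-k},\qquad D=\lceil6BL^2/\delta\rceil,\qquad A=4kB^2D^2/\eta .
\]
These constants are fixed before $c_0$ and $C_0$. Define
\[
\ell=\kappa/D,\qquad \rho=\min\{\ell,\ 1/(DT)\},\qquad P=\ell^{-k}.
\]
We take $C_0\ge D$, so that $\mu\le\ell$.

Divide $[0,1]^m$ into cubes $V$ of side $1/D$. In each cube take the grid of mesh $1/(D\lceil1/\kappa\rceil)$, which lies in $[\ell/2,\ell]$. Walking around a spanning tree of this grid gives a closed walk $w_0,\dots,w_K=w_0$. Its steps have length at most $\ell$, and one circuit visits each grid point between $1$ and $2m$ times. We use translates of the same walk in all cubes. If $m=0$, take $K=1$. In either case $K\asymp\kappa^{-m}$, so $KP\asymp\kappa^{-(n-r)}$. Put
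\[
Q=A\max\{KP,\ T^\alpha\}.
\]

Let $G$ be the set of $u\in U$ for which $\omega(u)$ is both $(a,P)$-good and $(a,Q)$-good. Then $\Pr(u_0\in G)\ge1-2\eta$. Let $G'$ be a maximal $\rho$-separated subset of $G$.

\textbf{Loops.}
Fix $u\in G'$. For each $e\in\{-1,1\}^k$, apply Lemma~\ref{lem:dense} with $x=BQ^{-1/k}e$. This gives an integer $q_e\in[Q,(2B+1)Q]$ and a slip $\xi_e$ in the closed orthant of $e$, with
\[
|\xi_e|\le2BQ^{-1/k}\le2B\ell .
\]
The convex hull of these slips contains $0$. Otherwise some $y$ would satisfy $y\cdot\xi_e>0$ for all $e$, which fails when the signs of $e$ are opposite to those of $y$.

In the stochastic case choose probabilities with $\sum_ep_e\xi_e=0$. In the deterministic case keep only the loop $e^+=(1,\dots,1)$. Define the nodes and labels by Definitions~\ref{def:bank} and~\ref{def:label}. On loop $e$, the nodes that use the walk index $i$ are those with
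\[
j\in[\,iq_e/K,\ (i+1)q_e/K\,).
\]
We call this interval \emph{block $i$}. Its length is at least $AP\ge2BP$ and at most $CQ/K$.

\textbf{Storage.}
We count the nodes whose labels are within $2\ell$ of a given label. Their coordinates are within $2L\ell$ of its coordinates. There are at most $C(\ell/\rho)^r=C\max\{1,\kappa T\}^r$ choices of $u$, and at most $C$ choices of $(V,i,e)$.

For each choice, split block $i$ into at most $CQ/(KP)$ intervals of length at most $P$. Because $\omega(u)$ is $(a,P)$-good, the phases $j\omega(u)$ from one such interval are $a\ell$-separated. At most $C$ of them lie in a ball of radius $2L\ell$. The total count is therefore at most
\[
C\max\{1,\kappa T\}^r\,\max\{1,\kappa^{n-r}T^\alpha\}.
\]
If $\kappa T\le1$, both maxima equal $1$, since $n-r\ge1$ and $\alpha<1$. If $\kappa T>1$, their product is at most $c_0(\kappa/\mu)^n$ by~\eqref{eq:budget}. For large $C_0$ and small $c_0$, the count is thus at most $(\ell/\mu)^n$ in both cases.

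Every closed ball of radius $\ell$ contains at least $(\ell/\mu)^n$ grid points. Process the nodes in any order, giving each an unused grid point within $\ell$ of its label. Each occupied point in that ball belongs to another node whose label is within $2\ell$. So a free point always exists.

\textbf{The model and its bias.}
Let $S$ consist of all grid points within $\ell$ of $Z$. Assigned points follow their nodes. For an unassigned point $s$, choose $z\in Z$ within $\ell$ of $s$ and move to a grid point nearest to $W(z)$. This step stays in $S$ and has error at most $(L+1)\ell\le\kappa$.

Now consider a step $s\to s'$ between assigned points with labels $y,y'$. Since $q_e\ge K$, the walk advances by at most one position. The phase advances by exactly $\omega(u)$, apart from a slip at the end of a loop. Hence $|y'-W(y)|\le2BL\ell$, and
\[
|s'-W(s)|\le\ell+2BL\ell+L\ell\le\kappa .
\]

To encode $z=\Phi(u,v,\theta)$ with $u\notin G$, round it to the grid. If $u\in G$, choose $u'\in G'$ within $\rho$ of $u$, a cube $V$ containing $v$, and an index $i<K$ with $|w_i-v|\le\ell$. By Lemma~\ref{lem:dense} at scale $P$, block $i$ of loop $e^+$ contains a $j$ with $\|j\omega(u')-\theta\|\le B\ell$. Let $h(z)$ be the grid point of the node $(u',V,e^+,j)$, resolving all choices by a fixed order. Then $|h(z)-z|\le\ell+BL\ell\le\kappa$. The model has bias at most $\kappa$.

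\textbf{Consistency.}
Suppose $u_0\in G$, and let $(u',V,e^+,j)$ be the initial node. The parameters $u'$ and $V$ never change. At time $t\le T$, the phase of the label is $(j+t)\omega(u')$ minus the slips of the loops that have ended.

The first loop contributes a slip of size at most $2B\ell$. At most $T/Q$ further loops end by time $T$. Let $\Xi_t$ be the sum of their slips up to time $t$. The phase error is at most
\[
B\ell+TL\rho+2B\ell+|\Xi_t|\le(3B+L)/D+|\Xi_t| .
\]
The errors in $u$ and $v$ are at most $1/D$. So whenever $|\Xi_t|\le1/D$,
\[
\epsilon_t\le\ell+L(3B+L+1)/D\le6BL^2/D\le\delta .
\]

Note that $Q^{1/\alpha}\ge AT$. In the deterministic case,
\[
|\Xi_t|\le2BT\,Q^{-1-1/k}\le2B/A\le1/D .
\]
In the stochastic case, successive slips are independent with mean zero, and each $\Xi_t$ is one of their first $\lfloor T/Q\rfloor$ partial sums or is zero. Kolmogorov's maximal inequality in each coordinate gives
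\[
\Pr\Bigl(\max_{t\le T}|\Xi_t|>1/D\ \Bigm|\ z_0\Bigr)\le4kB^2D^2\,T\,Q^{-1-2/k}\le\eta .
\]
In both cases $\Pr(E)\ge1-3\eta=\gamma$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:law} (Bias--Horizon Law)}

A model of precision $\mu$ has $N\le C\mu^{-n}$ states. Suppose it has bias at most $\kappa$ and is $T$-consistent with $T\ge2$. Theorem~\ref{thm:floor}, with $f$ the identity, gives $T^r\le C\kappa^{n-r}\mu^{-n}$. Theorem~\ref{thm:ceiling} gives $T^{r+\alpha}\le C\mu^{-n}$. These are the two upper bounds.

Conversely, let $T$ be the integer part of a small constant times the stated minimum. That minimum is at least $1/\mu\ge C_0$, so taking the integer part loses at most a factor of two once $C_0$ is large. For $r\ge1$, condition~\eqref{eq:budget} holds. For $r=0$ it also requires $\kappa^{-n}\le c_0\mu^{-n}$, which holds after enlarging $C_0$. Theorem~\ref{thm:build} supplies the model. \hfill$\square$

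\subsection*{Proof of Proposition~\ref{prop:chaos} (Hyperbolic Horizon)}

Write $x=x^-+x^+$ for the decomposition of $x\in\R^2$ into stable and unstable parts. Let $L$ be the operator norm of $W$, and assume $\delta<1/(4L)$.

\textbf{Upper bound.}
Suppose one model path stays within $\delta$ of the orbits of both $z$ and $z'$ up to time $T$. Let $x$ be the shortest lift of $z-z'$. If $t<T$ and $|W^tx|\le2\delta$, then $|W^{t+1}x|<\frac12$. So $W^{t+1}x$ is again a shortest lift, and its norm is at most $2\delta$. By induction $|W^Tx|\le2\delta$, and hence $|x^+|\le Ce^{-\lambda T}$.

Among the initial states within $\kappa$ of $s$, those tracked by a given path from $s$ therefore have area at most $C\kappa e^{-\lambda T}$. Average over paths and sum over the at most $\mu^{-2}$ states. This gives $\gamma\le C\mu^{-2}\kappa e^{-\lambda T}$, which is the upper bound.

\textbf{Lower bound.}
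Put $\ell=c\kappa$ and $\rho=A\mu^2/\ell$, with constants $c$ small and $A$ large. We have $\mu\le\ell$ and $\rho\le\ell$ when $\kappa/\mu$ is large enough. The norm
\[
|x|_*=\max\{|x^-|/\ell,\ |x^+|/\rho\}
\]
induces a metric on $\T^2$. Take a maximal $1$-separated set in this metric as the set of labels. By comparison of areas, an ordinary ball of radius $2\ell$ contains at most $C\ell/\rho\le(\ell/\mu)^2$ labels. As in the previous construction, assign them distinct grid points within distance $\ell$.

Encode $z$ by its nearest label in the new metric, and advance a label $y$ to the label nearest to $W(y)$. The bias is at most $(L+3)\ell\le\kappa$. The error of the label has a lift that satisfies $x_{t+1}=Wx_t+\zeta_t$, where $|x_0|_*\le1$ and $|\zeta_t|_*\le1$. Summing the stable and unstable geometric series gives
\[
\epsilon_t\le C(\ell+\rho e^{\lambda t}).
\]
For small $c$, this is at most $\delta$ for all $t\le\lambda^{-1}\ln(\kappa\mu^{-2})-O(1)$. \hfill$\square$

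\end{document}
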